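# Low-lying local minima in sparse linear regression with the SCAD penalty and the limits of its unique solution phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using the replica method, Obuchi and Sakata found that least squares with the smoothly clipped absolute deviation (SCAD) penalty has a unique solution phase for i.i.d. Gaussian designs. They gave an approximate cross-validation formula for that phase, and proposed to locate the phase on general data from the breakdown of the formula. We prove limits on how far this picture extends. Throughout, the design is Gaussian with well-conditioned covariance, the signal has bounded power, the noise is Gaussian and non-zero, and the ratio of samples to variables tends to $\alpha$.

First, suppose that a positive fraction of the variables lie in disjoint groups of fixed size, within which all variance inflation factors exceed $a-1$ by a fixed margin, where $a$ is the SCAD shape parameter. Then the unique solution phase is empty: at every penalty amplitude and every $\alpha$, exponentially many well-separated local minima have energy density arbitrarily close to the optimum. Second, for i.i.d. designs we find the exact value of $a$ that separates this behaviour from uniqueness near the optimum in three limits: large amplitude, small amplitude, and weak noise with a Bernoulli–Gaussian signal. Third, for strongly correlated pairs of variables, a Bernoulli–Gaussian signal, $a>2$ and large $\alpha$, the approximate formula has no singularity but is inconsistent. The counting argument perturbs the penalty only where no minimiser can lie, so that perturbed ground states are exact local minima of the original problem.

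## 1. Introduction

The SCAD penalty [1] removes the shrinkage bias of $\ell_1$ regularisation at the price of convexity. It has an amplitude $\lambda>0$ and a shape parameter $a>1$. To use it, one needs to know for which $(\lambda,a)$ the fit is unambiguous.

Rigorous answers are mostly sufficient conditions. The cost function is strictly convex when the smallest eigenvalue of the Gram matrix exceeds $1/(a-1)$ [2, 3]. Restricted versions of this condition give uniqueness in sparse regimes [2, 4]. In the other direction, Zhang, Wainwright and Jordan [5] constructed a deterministic design on which every separable penalty has a poor local minimum.

For i.i.d. Gaussian designs of proportional dimensions, Sakata and Xu [6] and Obuchi and Sakata [7] used the replica method. They identified the onset of multiple solutions with the de Almeida–Thouless (AT) line, where the replica symmetric (RS) solution loses stability. The practical advice of [7] is to stay in the RS phase and to use an approximate cross-validation (CV) formula there. On a general dataset, the edge of the phase is to be found from irregular values of that formula, which are attributed to a singular susceptibility. This presupposes that correlated designs have a unique solution phase, and that multiplicity is accompanied by a singularity. The unexplained islands of instability found in [7] for supernova data suggest examining both assumptions.

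Counting minima of a random landscape is usually done by the Kac–Rice formula; see [8] for regression-type losses. This gives an expected number, which does not bound the typical number from below. Lower bounds have required second-moment computations in special models [9]. Perturbing the disorder produces many near-optimal configurations in spin glasses [10, 11], but those need not be local minima. We know of no earlier exponential lower bound on the number of near-optimal SCAD local minima for a random design.

We call a point *low-lying* if its energy density is close to the optimal one. Under the Gaussian assumptions of section 2, our results are the following.

1. **Correlation can remove the unique solution phase (Theorem 1).** Suppose that a positive fraction of the variables lie in disjoint groups of fixed size, whose variance inflation factors all exceed $a-1$ by a fixed margin. Then there are exponentially many low-lying local minima for every $\lambda$, $\alpha$ and positive noise level. At the customary $a=3.7$, an autoregressive design with neighbour correlation $0.8$ is enough. The constant $a-1$ is optimal.
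2. **Three limits of the i.i.d. phase diagram are exact (Theorem 2).** The boundary between exponentially many low-lying minima and a single one is $a=1+\alpha/(\alpha-\rho)$, read as $\infty$ if $\rho\ge\alpha$. Here $\rho=0$ for large $\lambda$ and $\rho=1$ for small $\lambda$. For a Bernoulli–Gaussian signal, when $\lambda$ is small and the noise is much smaller, $\rho$ is the signal density.
3. **The approximate formula can fail without a singularity (Theorem 3).** Take strongly correlated pairs, a Bernoulli–Gaussian signal, $a>2$ and large $\alpha$. The susceptibility is bounded at every local minimum, yet at the global minimum the formula has a bias that persists as the system grows.

Section 2 fixes the setting. Section 3 proves a general counting criterion, and section 4 applies it to the phase diagram. Section 5 treats the CV formula, and section 6 concludes.

## 2. Problem settings

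The data are
$$y=Ax^0+\Delta,\qquad A\in\mathbb R^{M\times N},\qquad M/N\to\alpha\in(0,\infty).$$
We assume the following, for a fixed constant $K$.

- The rows of $A$ are independent $\mathcal N(0,\Sigma/M)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$.
- The noise $\Delta\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $\sigma>0$.
- The signal is deterministic, with $\|x^0\|^2\le KN$.

The model of [7] has $\Sigma=I$ and a Bernoulli–Gaussian signal: the entries are i.i.d., equal to $0$ with probability $1-\rho_0$ and $\mathcal N(0,\sigma_x^2)$ otherwise. Such signals are covered by conditioning.

All parameters are fixed as $N\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $N$. We write $A_i$ for a column, $A_S$ for a set of columns, $\Pi_S$ for the projection onto their span, and $\Pi$ for the projection onto the range of $A$. The residual of $x$ is $r=y-Ax$.

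### 2.1. SCAD regularisation and low-lying minima

Put $\kappa=1/(a-1)$. The SCAD penalty is the continuous even function with $J(0)=0$ and
$$J'(u)=\begin{cases}\lambda&(0<u\le\lambda),\\ \kappa(a\lambda-u)&(\lambda<u\le a\lambda),\\ 0&(u>a\lambda).\end{cases}$$
Thus $J(\lambda)=\lambda^2$, the plateau has height $p=(a+1)\lambda^2/2$, and $J(u)+\kappa u^2/2$ is convex. Define
$$H(x)=\tfrac12\|y-Ax\|^2+\sum_iJ(x_i),\qquad H_*=\min H,\qquad \mathcal L_\eta=\{x:H(x)\le H_*+\eta N\}.$$
A point is *stationary* if $A_i^\top r=J'(x_i)$ for $x_i\ne0$, and $|A_i^\top r|\le\lambda$ for $x_i=0$. We distinguish two mutually exclusive behaviours.

- **Unique solution.** For some $\eta>0$, w.h.p. $\mathcal L_\eta$ contains exactly one stationary point.
- **Exponential multiplicity.** For every $\eta>0$ there is $c>0$ such that w.h.p. $\mathcal L_\eta$ contains at least $e^{cN}$ local minima of $H$, at mutual distances at least $c\sqrt N$.

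The restriction to $\mathcal L_\eta$ matters. When $M<N$, any solution of $Ax=y$ with all $|x_i|>a\lambda$ is a local minimum, of energy $pN$. Such points exist for all parameters and say nothing about the phase diagram.

### 2.2. Two Gaussian estimates

We use Gaussian concentration for Lipschitz functions and the following bound [12]. The singular values of a $d\times k$ standard Gaussian matrix, $d\ge k$, lie within $\sqrt k+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$. In particular, w.h.p. $\|A\|\le C_0$, where $C_0$ depends only on $\alpha$ and $K$.

**Lemma 1.** *For each $\delta>0$ there is $c=c(\delta,\alpha,K)>0$ such that w.h.p., simultaneously for all $S$,*
$$s_{\min}(A_S)\ge c,\qquad \|y-\Pi_Sy\|^2\ge c\,(\sigma^2N+\|x^0_{S^c}\|^2)\qquad\text{if }|S|\le M-\delta N,\tag{1}$$
$$\|\Pi y-\Pi_Sy\|^2\ge c\,\sigma^2N\qquad\text{if }|S|\le\min(M,N)-\delta N.\tag{2}$$

*Proof.* We use $\Pr(\chi_d^2\le ud)\le(eu)^{d/2}$ and a union bound over the $2^N$ sets $S$.

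For a unit vector $v$ we have $\Pr(\|Av\|\le2u)\le(Cu)^M$. The unit sphere of $\mathbb R^S$ has a net of mesh $u/C_0$ with at most $(C/u)^{M-\delta N}$ points. Taking $u$ small gives the bound on $s_{\min}$.

Given $A_S$, we have
$$y\sim\mathcal N(A_S\beta_S,\,v_SI),\qquad v_S\ge\sigma^2+\|x^0_{S^c}\|^2/(KM),\tag{3}$$
where $\beta_S$ is the population regression vector. Hence $\|y-\Pi_Sy\|^2$ has the law of $v_S\chi^2_{M-|S|}$, which gives the rest of (1).

Given $A$, the vector $(\Pi-\Pi_S)y$ is Gaussian with covariance $\sigma^2I$ in dimension at least $\delta N$. A non-zero mean only lowers the probability of a centred ball. This gives (2). ∎

**Lemma 2.** *For each $D$ there is $C$ such that, for every measurable set $E$ of datasets, all $|s|\le D$ and all $w\in\mathbb R^N$ with $\|w\|\le D$,*
$$\Pr\big((A,\,y+sA_j)\in E,\ \|A\|\le D\big)\le C\Pr\big((A,y)\in E\big)^{1/2},$$
$$\Pr\big((A+yw^\top/M,\,y)\in E,\ \|y\|^2\le DN\big)\le C\Pr\big((A,y)\in E\big)^{1/2}.$$

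*Proof.* Let $X$ be Gaussian with precision matrix $\Lambda$. Cauchy–Schwarz, applied to the likelihood ratio, gives
$$\Pr(X+h\in E)\le e^{h^\top\Lambda h/2}\Pr(X\in E)^{1/2}.$$
For the first bound, condition on $A$. Then $h^\top\Lambda h\le D^4/\sigma^2$.

For the second, condition on $y$. The rows of $A$ are then independent Gaussian vectors with precision $M\Sigma^{-1}+x^0x^{0\top}/\sigma^2\preceq CM\,I$. So $h^\top\Lambda h\le C\|w\|^2\|y\|^2/M$, which is bounded. In both cases, Jensen's inequality removes the conditioning. ∎

## 3. Macroscopic analysis

### 3.1. Outline of analysis

We add to $H$ a random bias that varies only in a region avoided by minimisers. Each biased ground state is then a local minimum of $H$. We show that the bias lowers the ground-state energy by an amount of order $N$, which is impossible unless there are exponentially many minima to choose from. Estimating the size of a set by optimising random weights over it is an idea of Barvinok [13]. The new steps are hiding the bias, and proving an extensive gain without knowing the structure of the ground state.

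Let $b_1<b_2$ trisect $[\lambda,a\lambda]$. Fix an even $C^2$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[0,b_1]$ and $1$ on $[b_2,\infty)$. Let $\mathcal B$ be a deterministic family of $n\ge\nu N$ disjoint groups of indices, each of size $m$, where $\nu>0$ and $m$ are fixed. For $\theta\in[-t,t]^{\mathcal B}$ put
$$\Phi_B(x)=\prod_{i\in B}\varphi(x_i),\qquad P^\theta(x)=\sum_iJ(x_i)+\sum_B\theta_B\Phi_B(x),\qquad H^\theta(x)=\tfrac12\|r\|^2+P^\theta(x).$$
Outside the closed *transition set*
$$\mathcal T=\Big\{x:\ \min_{i\in B}|x_i|\in[b_1,b_2]\text{ for some }B\in\mathcal B\Big\},$$
each $\Phi_B$ is locally constant, with value $0$ or $1$.

**Proposition 1.** *Suppose that, for all sufficiently small $t>0$,*
$$\sup_{\theta\in[-t,t]^{\mathcal B}}\Pr\big(\text{some global minimiser of }H^\theta\text{ lies in }\mathcal T\big)\to0.\tag{4}$$
*Then exponential multiplicity holds.*

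The rest of this section proves the proposition. For small $t$, the biased penalty has three properties.

**(P1)** If $x_i\neq0$, then
$$\tfrac12J'(|x_i|)\le\operatorname{sgn}(x_i)\,\partial_iP^\theta(x)\le\lambda.$$
Indeed, $J'\in[\lambda/3,2\lambda/3]$ on $[b_1,b_2]$, so $t\|\varphi'\|_\infty\le\lambda/6$ suffices. Hence $P^\theta$ is non-negative, non-decreasing in each $|x_i|$, and $\lambda$-Lipschitz in each coordinate.

**(P2)** Consider a segment with direction $d$ on which no moving coordinate vanishes. Along it, $P^\theta$ has a Lipschitz derivative, and its second derivative is almost everywhere at most
$$-\kappa'\sum_{i:\,\lambda<|x_i|<a\lambda}d_i^2,\qquad \kappa'=\kappa-Ct>0.$$
This holds because $\partial_i\partial_l\Phi_B$ vanishes unless both $|x_i|$ and $|x_l|$ lie in $(b_1,b_2)$.

**(P3)** If $H^\theta(x)\le\min H^\theta+C$, then $H(x)\le H_*+tN+C$.

The minimum of $H^\theta$ is attained, also when a coordinate is held fixed. To see this, fix which coordinates are $\ge a\lambda$ and which are $\le-a\lambda$. They enter only through the distance to a closed polyhedron, and the remaining coordinates range over a compact set. We choose minimisers measurably.

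### 3.2. Norm and residual of low-lying points

**Lemma 3.** *There are constants $\eta_0,c_0,R>0$ such that, for all small $t$, w.h.p. the dataset has the following properties. We call the set of such datasets $\mathcal E$.*

1. *$\|A\|\le C_0$ and $\|y\|^2\le CN$.*
2. *Every $x\in\mathcal L_{\eta_0}$ has $\|x\|^2\le R^2N$.*
3. *If $x\in\mathcal L_{\eta_0}$ and, for some $\theta$, $A_i^\top r=\partial_iP^\theta(x)$ whenever $x_i\ne0$, then $y^\top r\ge c_0N$.*

*Proof.* We first find $\eta_0,\delta>0$ and $b_3<a\lambda$ such that w.h.p.
$$\#\{i:|x_i|>b_3\}\le M-2\delta N\qquad\text{for all }x\in\mathcal L_{\eta_0}.\tag{5}$$
This is trivial for $\alpha>1$, so let $\alpha\le1$.

Fit least squares on a fixed set $S$ of $k=\lfloor(1-\varepsilon)M\rfloor$ columns. In (3) we have $\sigma^2\le v_S\le C$ and $\|\beta_S\|^2\le CN$. The squared residual has the law of $v_S\chi^2_{M-k}$, so it is at most $C\varepsilon N$ w.h.p. The fitted vector has the multivariate Student law
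$$\beta_S+\xi\,\big(v_SM/\chi^2_{M-k+1}\big)^{1/2},\qquad \xi\sim\mathcal N(0,\Sigma_{SS}^{-1}),$$
with $\xi$ independent of the $\chi^2$ variable.

Condition on that variable lying in $[\varepsilon M/2,2\varepsilon M]$. Each coordinate is then Gaussian with standard deviation of order $\varepsilon^{-1/2}$, and at least half of them have bounded mean. Each of those lies in $[-\lambda,\lambda]$ with probability at least $c\sqrt\varepsilon$, and there it costs at most $\lambda^2<p$. The total penalty is $\lambda\sqrt N$-Lipschitz, so it concentrates. Thus w.h.p.
$$H_*\le pM-c\sqrt\varepsilon\,N+C\varepsilon N,$$
with $c,C$ independent of $\varepsilon$. For small $\varepsilon$ this is at most $pM-2\eta_0N$ for some $\eta_0>0$. Every $x\in\mathcal L_{\eta_0}$ then has $\sum_iJ(x_i)\le pM-\eta_0N$. Choosing $b_3$ with $J(b_3)$ close to $p$ gives (5).

For property 2, let $S=\{i:|x_i|>b_3\}$. Since $H_*\le\|y\|^2/2$,
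$$\|A_Sx_S\|\le\|y\|+\|r\|+C_0a\lambda\sqrt N\le C\sqrt N.$$
Now (1) and (5) bound $\|x_S\|$, and hence $\|x\|$.

For property 3, (P1) gives $y^\top r=\|r\|^2+\sum_{x_i\neq0}x_i\partial_iP^\theta\ge\|r\|^2$. If more than $\delta N$ coordinates satisfy $0<|x_i|\le b_3$, then $\|A^\top r\|^2\ge\delta N J'(b_3)^2/4$. Otherwise the support of $x$ has size at most $M-\delta N$, and (1) applies. In both cases $\|r\|^2\ge c_0N$. ∎

From now on $t<\min(\eta_0/2,\lambda^2)$.

### 3.3. Switching on a group

**Lemma 4.** *There is $q>0$ such that, for large $N$, all $\theta$ and all $B$,*
$$\Pr\big(\text{every global minimiser of }H^\theta\text{ has }|x_i|\ge a\lambda\text{ for all }i\in B\big)\ge q.$$

*Proof.* We tilt the columns in $B$ towards $y$. For a constant $D$ to be chosen, let $\mathcal W$ be the grid of vectors $w$ supported on $B$ with $w_i\in\{D,2D,\dots,(m+1)D\}$. Put $A^w=A+yw^\top/M$. By Lemmas 2 and 3, w.h.p. $(A^w,y)\in\mathcal E$ for all $w\in\mathcal W$. We work on this event.

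Say that $i\in B$ *spoils* $w$ if some global minimiser for the data $(A^w,y)$ has $|x_i|<a\lambda$. We claim that $i$ spoils at most one point on each grid line in direction $i$.

Fix such a line. The problem constrained to $x_i=0$ does not involve column $i$, so it is the same at all points of the line. Let $x^\circ$ be a minimiser of that problem, with residual $r^\circ$.

Suppose that $i$ spoils a point $w$ of the line, with minimiser $x$. By (P1), $|(A_i^w)^\top r|\le\lambda$, and setting $x_i$ to zero does not raise the penalty. Hence
$$H^\theta(x^\circ)\le\min H^\theta+C_1,\qquad C_1=a\lambda^2+(a\lambda C_0)^2/2.\tag{6}$$
Comparing $\min H^\theta$ with the energies of $x^\circ\pm e_i$ now gives
$$|(A^w_i)^\top r^\circ|\le C_2,\qquad C_2=C_1+C_0^2/2+\lambda.\tag{7}$$
By (6) and (P3), $x^\circ\in\mathcal L_{\eta_0}$. It is stationary for $H^\theta$ in its non-zero coordinates, so $y^\top r^\circ\ge c_0N$. But
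$$(A_i^w)^\top r^\circ=A_i^\top r^\circ+w_i\,y^\top r^\circ/M.$$
If $D>2\alpha C_2/c_0$ and $N$ is large, (7) can hold at only one point of the line. This proves the claim.

Therefore at most $m(m+1)^{m-1}$ of the $(m+1)^m$ grid points are spoiled. Some fixed $w$ is unspoiled with probability at least $(m+1)^{-m}-o(1)$. Lemma 2 transfers a positive lower bound to the untilted data. ∎

### 3.4. Near degeneracy of a group

Fix a group $B$, an index $j\in B$, and all biases other than $\theta_B$. Let $g(s)$ be the minimum of $H^\theta$ at $\theta_B=s$, and let $x^+$ be a minimiser at $\theta_B=t$. Since $g$ is concave,
$$W_B:=g(0)-\tfrac12\big(g(t)+g(-t)\big)\ge0.$$
For a constant $L$, let $\mathcal A_B$ be the event that $\|A\|\le C_0$, $|x_j^+|\le L$, and $|x_i^+|\ge a\lambda$ for all $i\in B$.

**Lemma 5.** *Under (4), $\mathbb E W_B\ge c\,t^3\Pr(\mathcal A_B)^2-o(1)$, uniformly in $B$ and in the other biases. The constant $c$ may depend on $L$.*

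*Proof.* Write $G(y)=g(t)-g(-t)\in[0,2t]$, showing the dependence on the response. Replacing $y$ by $y+sA_j$ is the same as translating the penalty in coordinate $j$. By (P1), the map $s\mapsto G(y+sA_j)$ is therefore $2\lambda$-Lipschitz.

On $\mathcal A_B$ we have $\Phi_B(x^+)=1$, so $G(y)=2t$. We show that $G(y')=0$ for $y'=y-x_j^+A_j$.

Consider the problem with response $y'$ and $\theta_B=-t$, and let $g_+$ be the value of $g(t)$ at $y$. The point $x^+-x_j^+e_j$ has energy $g_+-p-t$. Now take any $x$ with $\Phi_B(x)>0$, so that $J(x_j)\ge\lambda^2$. The point $x+x_j^+e_j$ has the same residual for the response $y$, and its energy at $\theta_B=t$ is at least $g_+$. Hence the energy of $x$ is at least
$$g_+-p+\lambda^2-2t>g_+-p-t.$$
Every minimiser therefore has $\Phi_B=0$, and $G(y')=0$.

So, on $\mathcal A_B$, the set of $s\in[-L,L]$ with $G(y+sA_j)\in[t/2,3t/2]$ has length at least $t/(2\lambda)$. Fubini's theorem and Lemma 2 give
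$$\Pr\big(G(y)\in[t/2,3t/2]\big)\ge c\,t^2\Pr(\mathcal A_B)^2.$$

By (4), w.h.p. the minimisers at $\theta_B=0,\pm t$ avoid $\mathcal T$. At these three values we then have $g(s)=\min(U_0,U_1+s)$, where $U_k$ is the infimum of the energy at $\theta_B=0$ over $\{\Phi_B=k\}$. If $G\in[t/2,3t/2]$, then $G=U_0-U_1+t$, so $|U_0-U_1|\le t/2$. In that case
$$W_B=\tfrac12\big(t-|U_0-U_1|\big)\ge t/4.$$
Taking expectations proves the lemma. ∎

### 3.5. Energy gain and the number of minima

*Proof of Proposition 1.* Given $\eta$, fix a small $t\le\eta$.

**Mean gain.** Let the $\theta_B$ be independent of each other and of the data, equal to $0$ with probability $1-s$ and to $\pm t$ with probability $s/2$ each. Put $F(s)=\mathbb E\min H^\theta$. Differentiating the product measure gives
$$F'(s)=-\sum_B\mathbb EW_B\le0.$$

Let $s\ge1/2$, and choose one index $j$ in each group. On $\mathcal E$, a minimiser of $H^\theta$ has at most $R^2N/L^2$ coordinates exceeding $L$ in absolute value. Since $\Pr(\theta_B=t)\ge1/4$,
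$$\sum_B\Pr\big(\mathcal E,\ |x_j^+|>L\big)\le4R^2N/L^2.$$
For large $L$ this is at most $qn/4$. By Lemma 4, the average of $\Pr(\mathcal A_B)$ over $B$ is then at least $q/2$ for large $N$. Lemma 5 and Jensen's inequality give $-F'(s)\ge ct^3N$.

Now let $\theta$ be uniform on $\{\pm t\}^{\mathcal B}$, and define the gain for a given dataset by
$$\Gamma=H_*-\mathbb E_\theta\min H^\theta.$$
We have shown that $\mathbb E\Gamma=F(0)-F(1)\ge c_1N$ for some $c_1>0$.

**Concentration.** Let $f_\theta$ be the minimum of $H^\theta$ over the ball $\|x\|^2\le R^2N$. For $x$ in this ball, $\sqrt{H^\theta(x)}$ is a $C$-Lipschitz function of the standard Gaussian variables that generate $A$ and $\Delta$. The same is true of $\sqrt{f_\theta}$, so its variance is bounded. Since $\mathbb Ef_\theta\le CN$, we get $\mathbb E|f_\theta-\mathbb Ef_\theta|\le C\sqrt N$ for each fixed $\theta$.

The quantities $\Gamma$ and $f_0-\mathbb E_\theta f_\theta$ agree on $\mathcal E$, and both are at most $tN$ in absolute value. Hence w.h.p. $\Gamma\ge c_1N/2$.

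**Counting.** Let $\mathcal V\subset\{0,1\}^{\mathcal B}$ be the set of patterns $(\Phi_B(x))_B$ of the local minima $x$ of $H$ in $\mathcal L_\eta\setminus\mathcal T$.

By (4) and Markov's inequality, w.h.p. the minimisers of $H^\theta$ avoid $\mathcal T$ for all but a vanishing fraction of $\theta\in\{\pm t\}^{\mathcal B}$. Near such a minimiser, $H^\theta-H$ is constant. The minimiser is therefore a local minimum of $H$, and it lies in $\mathcal L_\eta$ by (P3). For these $\theta$,
$$H_*-\min H^\theta\le\max_{v\in\mathcal V}(-\theta\cdot v).$$
The remaining $\theta$ contribute $o(N)$ to the averages. So w.h.p.
$$\mathbb E_\theta\max_{v\in\mathcal V}\theta\cdot v\ge c_1N/3.$$

Let $\mathcal V'$ be a maximal subset of $\mathcal V$ with mutual Hamming distances at least $c_1N/(6t)$. Passing to $\mathcal V'$ lowers each maximum by at most $c_1N/6$. The maximal inequality for sub-Gaussian variables gives
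$$c_1N/6\le\mathbb E_\theta\max_{v\in\mathcal V'}\theta\cdot v\le t\sqrt{2N\ln|\mathcal V'|}.$$
Thus $|\mathcal V'|\ge e^{cN}$. If two patterns differ at $B$, the corresponding minima differ by at least $b_2-b_1$ in some coordinate of $B$. This gives the required separation. ∎

## 4. Phase diagram

### 4.1. Correlated designs

The *variance inflation factor* of a variable $i$ within a group $B$ is $(\Sigma_{BB}^{-1})_{ii}$. Its reciprocal is the variance left after regressing that variable on the rest of the group.

**Theorem 1.** *Under the assumptions of section 2, fix $m$, $\nu>0$ and $V>a-1$. Suppose that there are at least $\nu N$ disjoint groups $B$ of size $m$ with*
$$(\Sigma_{BB}^{-1})_{ii}\ge V\qquad\text{for all }i\in B.$$
*Then exponential multiplicity holds for every $\lambda>0$, $\sigma>0$ and $\alpha\in(0,\infty)$.*

The groups may be correlated with each other and with the remaining variables.

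*Proof.* Take $t$ so small that $\kappa'>1/V$. For $i\in B$, the squared distance from $A_i$ to the span of the other columns in $B$ has the law of $\chi^2_{M-m+1}/\big(M(\Sigma_{BB}^{-1})_{ii}\big)$. By a union bound, w.h.p. all these squared distances are less than $\kappa'$.

Let $x\in\mathcal T$. Then some group $B$ has only non-zero coordinates, and one of them has $|x_i|\in[b_1,b_2]$. Choose $d$ supported on $B$ with $d_i=1$ and $\|Ad\|^2<\kappa'$. By (P2), $u\mapsto H^\theta(x+ud)$ is strictly concave near $0$. So $x$ is not a minimiser for any $\theta$. This verifies (4), and Proposition 1 applies. ∎

Three examples show the scope of the theorem.

**Autoregressive design.** Let $\Sigma_{ij}=\omega^{|i-j|}$ with $|\omega|<1$. Neighbouring pairs have inflation factor $1/(1-\omega^2)$. The unique solution phase is therefore absent at any $a$ with $\omega^2>(a-2)/(a-1)$. For $a=3.7$, this includes $|\omega|\ge0.8$.

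**Optimality of the constant.** Let $\Sigma$ be block diagonal, with blocks of size $m$ and a common correlation $\omega\in(0,1)$ inside each block. The inflation factor is
$$\frac{1+(m-2)\omega}{(1-\omega)(1+(m-1)\omega)}\ \ge\ \frac{1-1/m}{1-\omega}.\tag{8}$$
Exponential multiplicity holds for all $\alpha$ if $a-1<(1-1/m)/(1-\omega)$. On the other hand, for $\alpha>1$ the smallest eigenvalue of $A^\top A$ is w.h.p. at least $(1-\omega)(1-\alpha^{-1/2})^2-o(1)$. So if $a-1>1/(1-\omega)$ and $\alpha$ is large, $H$ is strictly convex. Since $m$ is arbitrary, the threshold $a-1$ in Theorem 1 cannot be lowered, for any $a>2$.

**Weak pairwise correlation.** The left side of (8) remains valid for negative $\omega$, and it diverges as $\omega\downarrow-1/(m-1)$. For every $a$, the phase can thus be removed by a design whose pairwise correlations are all arbitrarily small.

### 4.2. The i.i.d. design

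Define
$$a_c(\rho)=1+\frac{\alpha}{\alpha-\rho}\quad(\rho<\alpha),\qquad a_c(\rho)=\infty\quad(\rho\ge\alpha).$$
For $\rho<\alpha$, the inequality $a<a_c(\rho)$ is equivalent to $1-\rho/\alpha<\kappa$.

**Theorem 2.** *Let $\Sigma=I$. In each case below, "small" and "large" may depend on $a$ and on the other fixed parameters.*

1. **Large amplitude.** *If $a<a_c(0)=2$, exponential multiplicity holds for all $\lambda$. If $a>2$, the solution is unique for all large $\lambda$.*
2. **Small amplitude.** *If $a<a_c(1)$, exponential multiplicity holds for all small $\lambda$. If $a>a_c(1)$, then for all small $\lambda$, w.h.p. $H$ has exactly one stationary point in $\mathbb R^N$.*
3. **Weak noise.** *Let the signal be Bernoulli–Gaussian with density $\rho_0\in(0,1)$. If $a<a_c(\rho_0)$, exponential multiplicity holds whenever $\lambda$ and $\sigma$ are small. If $a>a_c(\rho_0)$, the solution is unique whenever $\lambda$ and $\sigma/\lambda$ are small.*

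These values agree with the RS existence condition $\tilde Q\ge1/(a-1)$ of [7]. When the middle branch of the penalty is neglected, the equations of state there give $\tilde Q=1-\hat\rho/\alpha$, with $\hat\rho$ the density of the estimate.

For $\alpha=1.5$, where [7] observed a finite limit of the AT line as $\lambda\to0$, the exact threshold is $a=4$. The convexity condition would require $a$ above about $30.7$. For $(\alpha,\rho_0)=(0.5,0.2)$ the weak-noise threshold is $8/3$, consistent with the re-entrant RS window reported at $a=2.8$.

We prove one criterion for each side of the boundary, and then verify the criteria.

**Lemma 6.** *Let $\Sigma=I$, $0<\rho<\alpha$ and $a<a_c(\rho)$. Suppose that, for some $\eta>0$, w.h.p. every $x\in\mathcal L_\eta$ has at least $\rho N$ coordinates with $|x_i|>\lambda$. Then exponential multiplicity holds.*

*Proof.* Take as groups the singletons $\{j\}$ with $(x_j^0)^2\le2K$. There are at least $N/2$ of them. Take $t<\eta$ small enough that there is $\kappa''$ with $1-\rho/\alpha<\kappa''<\kappa'$. Fix $\theta$, and put $k=\lceil\rho N\rceil-1$.

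If $x_j$ is held at $u$, the other coordinates solve a problem that depends on the data only through the other columns and $v=y-uA_j$. Let $S(v)$ consist of the first $k$ indices $i\ne j$ at which its minimiser exceeds $\lambda$ in absolute value. If there are fewer than $k$, let $S(v)$ be a fixed $k$-set not containing $j$.

For $u=x_j^0$, the column $A_j$ is independent of $v$ and of the other columns. In this case $\|A_j-\Pi_{S(v)}A_j\|^2$ has the law of $\chi^2_{M-k}/M$. So
$$\|A_j-\Pi_{S(v)}A_j\|^2\le\kappa''\tag{9}$$
fails with exponentially small probability. By Lemma 2, the same holds for every bounded $u$, on the event $\|A\|\le C_0$.

Fix a finite grid of mesh $h$ in $\pm[b_1,b_2]$. W.h.p., (9) holds for all chosen $j$ and all grid points $u$. The failure probability is bounded uniformly in $\theta$.

Suppose that a global minimiser $x$ of $H^\theta$ has $|x_j|\in[b_1,b_2]$. Let $u$ be a grid point of the same sign within $h$ of $x_j$, and let $x^u$ be the minimiser constrained to $x_j=u$. Stationarity of $x$ and (P2) give
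$$H^\theta(x^u)\le\min H^\theta+C_0^2h^2/2.$$
By (P3), $x^u\in\mathcal L_\eta$ for large $N$. So $|x_i^u|>\lambda$ for all $i$ in $S=S(y-uA_j)$.

Let $d$ be supported on $S\cup\{j\}$, with $d_j=1$ and $Ad=A_j-\Pi_SA_j$. By (1), $\|d\|\le C$. Hence there is a constant $\tau>0$, independent of $h$, such that on the segment between $x^u\pm\tau d$ no moving coordinate vanishes and $|x_j|$ stays in $(\lambda,a\lambda)$. By (P2) and (9), the average energy of its two end points is at most
$$\min H^\theta+C_0^2h^2/2-(\kappa'-\kappa'')\tau^2/2.$$
For small $h$ this is a contradiction. So (4) holds. ∎

Given a set $S_0$, call an index $i$ *exceptional* for $x$ if $i\in S_0$ and $|x_i|\le a\lambda$, or if $i\notin S_0$ and $x_i\ne0$.

**Lemma 7.** *Let $\Sigma=I$. Let $S_0$ be deterministic with $|S_0|/N\to\rho<\alpha$, and let $a>a_c(\rho)$. There is $\delta_0=\delta_0(a,\alpha,\rho)>0$ such that w.h.p. at most one stationary point has at most $\delta_0N$ exceptional indices.*

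*Proof.* Let $x,x'$ be two such points, with residuals $r,r'$. Let $T$ be the union of their exceptional sets, and put $d=x-x'$. Outside $T$, either $d_i=0$ or $A_i^\top r=A_i^\top r'=0$. Convexity of $J(u)+\kappa u^2/2$ therefore gives
$$\|Ad\|^2=-\sum_id_i\,A_i^\top(r-r')\le\kappa\|d_T\|^2.\tag{10}$$
Since $d$ is supported on $S_0\cup T$, we also have $\|Ad\|\ge\|(I-\Pi_{S_0\setminus T})A_Td_T\|$.

For fixed $T$, the matrix $A_T$ is independent of this projection. Except with probability $2e^{-u^2N/2}$, the projected matrix has smallest singular value at least
$$\big(\sqrt{M-|S_0|}-\sqrt{2\delta_0N}-u\sqrt N\big)/\sqrt M.$$
Choose $u$ small and then $\delta_0$ small. This bound then exceeds $\sqrt\kappa$, and a union bound covers all $|T|\le2\delta_0N$.

Now (10) forces $d_T=0$ and $Ad=0$. Since $A_{S_0}$ is injective, $d=0$. ∎

*Proof of Theorem 2.* At a stationary point, each non-zero coordinate has either $J(x_i)\ge\lambda^2$ or $|A_i^\top r|=\lambda$. So, for any index set $I$,
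$$\#\{i\in I:x_i\ne0\}\le\lambda^{-2}\Big(\sum_{i\in I}J(x_i)+C_0^2\|r\|^2\Big).\tag{11}$$
A global minimiser is always a stationary point in $\mathcal L_\eta$. For uniqueness it is thus enough to exclude a second one.

**Case 1.** For $a<2$, apply Theorem 1 with $m=1$.

For $a>2$, every $x\in\mathcal L_1$ has $H(x)\le\|y\|^2/2+N\le CN$, with $C$ independent of $\lambda$. By (11), a stationary point in $\mathcal L_1$ has at most $CN/\lambda^2$ non-zero coordinates. For large $\lambda$, apply Lemma 7 with $S_0=\emptyset$.

**Case 2.** Let $x\in\mathcal L_{\lambda^2}$ and $S=\{i:|x_i|>a\lambda\}$. Comparison with a least squares solution gives $\|\Pi y-Ax\|^2\le2(p+\lambda^2)N$. Dropping the coordinates outside $S$ gives
$$\|\Pi y-\Pi_Sy\|\le C\lambda\sqrt N,\tag{12}$$
where $C$ depends only on $a$ and $\alpha$. For any $\delta>0$ and small $\lambda$, (2) then implies $|S|>\min(M,N)-\delta N$. If $a<a_c(1)$, apply Lemma 6 with $\rho=\min(\alpha,1)-2\delta$ and $\delta$ small.

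If $a>a_c(1)$, then $\alpha>1$. Every stationary point satisfies
$$\|\Pi y-Ax\|\le\|A^\top r\|/s_{\min}(A)\le C\lambda\sqrt N.$$
So (12) holds for all stationary points. Apply Lemma 7 with $S_0=\{1,\dots,N\}$.

**Case 3.** Let $S_0$ be the support of $x^0$. By the law of large numbers, $|S_0|/N\to\rho_0$, and any $\delta N$ non-zero entries of $x^0$ have squared norm at least $c'(\delta)N>0$.

Let $\eta\le\lambda^2$, $x\in\mathcal L_\eta$ and $S=\{i:|x_i|>a\lambda\}$. Comparison with $x^0$ gives, w.h.p.,
$$H(x)\le p|S_0|+\sigma^2M+\eta N.\tag{13}$$
Hence $\|y-\Pi_Sy\|\le C(\lambda+\sigma)\sqrt N$, where $C$ depends only on $a$ and $\alpha$. For small $\lambda$ and $\sigma$, (1) leaves two possibilities:
$$|S|>M-\delta N\qquad\text{or}\qquad|S_0\setminus S|\le\delta N.\tag{14}$$
In both, $|S|\ge(\min(\alpha,\rho_0)-2\delta)N$ for large $N$. If $a<a_c(\rho_0)$, apply Lemma 6 with $\delta$ small.

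If $a>a_c(\rho_0)$, then $\rho_0<\alpha$. Take $\sigma\le\varepsilon\lambda$ and $\eta=\varepsilon^2\lambda^2$. Since $p\ge\lambda^2$, (13) gives $|S|\le|S_0|+C\varepsilon^2N$. For small $\varepsilon$ and $\delta$, this rules out the first possibility in (14). Subtracting the penalty on $S\cap S_0$ from (13), we obtain
$$\tfrac12\|r\|^2+\sum_{i\notin S_0}J(x_i)\le C(\delta+\varepsilon^2)\lambda^2N.$$
By (11) and (14), a stationary point in $\mathcal L_\eta$ has at most $C(\delta+\varepsilon^2)N$ exceptional indices. Lemma 7 applies once $\delta$ and $\varepsilon$ are small. ∎

## 5. Approximate formula for cross-validation

Let $x$ be a local minimum with support $S$. The formula of [7] estimates the leave-one-out error by
$$\epsilon_{\rm app}=\frac1{2M}\sum_\mu\Theta_\mu r_\mu^2,\qquad \Theta_\mu=(1-h_\mu)^{-2},\qquad h_\mu=\big(A_S\Lambda^{-1}A_S^\top\big)_{\mu\mu},$$
where
$$\Lambda=A_S^\top A_S-\kappa\,\mathrm{diag}\big(\mathbf 1\{\lambda<|x_i|\le a\lambda\}\big)_{i\in S}.$$
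The susceptibility is $\Lambda^{-1}$. The target of the formula is the generalisation error
$$\epsilon_{\rm g}=\frac{\sigma^2}2+\frac{(x-x^0)^\top\Sigma(x-x^0)}{2M}.$$

**Theorem 3.** *Let $a>2$ and let the signal be Bernoulli–Gaussian. Let $\Sigma$ be block diagonal with $2\times2$ blocks of correlation $\omega$, where $(a-2)/(a-1)<\omega^2<1$. Then exponential multiplicity holds at every $\lambda$, and moreover:*

1. *There is $C=C(a,\omega)$ such that, for large $\alpha$, w.h.p. every local minimum at every $\lambda$ satisfies $\|\Lambda^{-1}\|\le C$ and $1\le\Theta_\mu\le1+C/\alpha$ for all $\mu$.*
2. *For each $\lambda,\sigma>0$ there are $b>0$ and $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, w.h.p. the global minimiser satisfies $\epsilon_{\rm app}\le\epsilon_{\rm g}-b/\alpha$.*

The singularity that the instability detection of [7] is designed to pick up is thus absent along the whole $\lambda$ axis. The bias is not negligible, since the entire excess error $\epsilon_{\rm g}-\sigma^2/2$ is $O(1/\alpha)$. It comes from the contribution of jumps to Stein's identity, known as the search degrees of freedom [14, 15].

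### 5.1. Regularity

Multiplicity follows from Theorem 1. Write $\Sigma_2$ for one block, and put $\varepsilon=7\alpha^{-1/2}$. For $\alpha\ge1$, w.h.p. $\|A^\top A-\Sigma\|\le\varepsilon$.

Suppose that $\lambda<|x_i|\le a\lambda$ at a local minimum, and that the partner of $i$ is non-zero. Move the pair in the direction $\pm(1,-\omega)$, with the sign that decreases $|x_i|$. The first derivative of $H$ vanishes, and for small steps the second is at most $1-\omega^2+2\varepsilon-\kappa$. This is negative for large $\alpha$, so the configuration is *forbidden*.

Consequently $\Lambda$ is within $\varepsilon$ in operator norm of a block diagonal matrix whose blocks are $1$, $1-\kappa$ or $\Sigma_2$. So $\Lambda\succeq(\min(1-\kappa,1-|\omega|)-\varepsilon)I$. W.h.p. all rows of $A$ have squared norm at most $2/\alpha$, which gives $0\le h_\mu\le C/\alpha$. This proves part 1.

### 5.2. Bias

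In this subsection, constants do not depend on $\alpha$.

**Reduction.** The global minimiser $\hat x$ is almost surely unique. Indeed, $H_*-\|y\|^2/2$ is a concave function of $A^\top y$, which has a density given $A$, and the minimiser is unique wherever this function is differentiable.

Put $e=\hat x-x^0$, $\zeta=A^\top\Delta$ and $\mathrm{df}=\sum_\mu h_\mu$. Stationarity gives $\|A^\top Ae-\zeta\|_\infty\le\lambda$, so $\|e\|^2\le CN$ w.h.p.

We use the rotation argument of Bellec [16]. Replacing $(A,\Delta)$ by $(OA,O\Delta)$, with $O$ an independent Haar orthogonal matrix, changes neither the law of the data nor $\hat x$. It makes $h_\mu$ a bounded quadratic form in a uniform unit vector. Concentration on the sphere gives $\max_\mu|h_\mu-\mathrm{df}/M|\to0$ in probability. Since $\|r\|^2=\|\Delta\|^2-2\zeta^\top e+\|Ae\|^2$, expanding $(1-\mathrm{df}/M)^{-2}$ gives, w.h.p.,
$$\epsilon_{\rm g}-\epsilon_{\rm app}=\frac{\zeta^\top e-\sigma^2\,\mathrm{df}}{M}+O(\alpha^{-3/2}).\tag{15}$$

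**The two-dimensional problem.** We can write $\zeta=z\,\|\Delta\|/(\sigma\sqrt M)$, where $z\sim\mathcal N(0,\sigma^2\Sigma)$ is independent of $x^0$. For each pair $B$, consider
$$\ell_B(v)=\tfrac12v^\top\Sigma_2v-z_B^\top v+\sum_{i\in B}J(x_i^0+v_i).$$
A *cell* specifies, for both coordinates of $x_B^0+v$, the sign (possibly zero) and the branch of $J$.

For almost every $z_B$, the minimiser $e_B^*$ is unique. Also, no coordinate of $x_B^0+e_B^*$ is at $\pm\lambda$ or $\pm a\lambda$, and zero coordinates satisfy stationarity strictly, because these boundary cases confine $z_B$ to finitely many lines.

The forbidden configuration is excluded here too. So the Hessian on the cell of $e_B^*$ is uniformly positive definite. Locally, $e_B^*$ is affine in $z_B$, and its Jacobian $X_B$ is the inverse of that Hessian, padded with zeros. We claim that
$$b_0:=\mathbb E\big[z_B^\top e_B^*-\sigma^2\operatorname{tr}(\Sigma_2X_B)\big]>0.\tag{16}$$

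Fix $x_B^0$. The function $f(z_B)=-\min\ell_B$ is convex, with gradient $e_B^*$ of at most linear growth. Its distributional Hessian is a positive semidefinite measure whose absolutely continuous part is $X_B$. By Gaussian integration by parts, the conditional expectation in (16) is the integral of the Gaussian density against the singular part of $\sigma^2\operatorname{tr}(\Sigma_2\nabla^2f)$.

If that part vanished, $\nabla f$ would be Lipschitz, and the minimiser would be unique and continuous everywhere. At $z_B=-\Sigma_2x_B^0$, the minimiser has $x_B^0+e_B^*=0$. For suitable large $z_B$, both coordinates exceed $a\lambda$. A continuous path between these two points must cross the forbidden configuration. This contradiction proves (16).

**Comparison.** W.h.p., optimality of $\hat x$ gives
$$\sum_B\big(\ell_B(e_B)-\min\ell_B\big)\le C\varepsilon N.$$
Also, $e$ satisfies the stationarity conditions of $\sum_B\ell_B$ up to an error vector $\gamma$ with $\|\gamma\|^2\le C\varepsilon^2N$.

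By the uniqueness and strictness just noted, each pair almost surely has a number $\delta_B>0$ with the following property. Any point whose energy is within $\delta_B$ of $\min\ell_B$, and whose stationarity error is at most $\delta_B$, lies in the cell of $e_B^*$. The $\delta_B$ can be taken i.i.d., with a law that does not depend on $\alpha$. For any $\delta>0$, the fraction of pairs in which $e_B$ and $e_B^*$ have different cells is therefore at most
$$\Pr(\delta_B<\delta)+C\varepsilon/\delta+C\varepsilon^2/\delta^2+o(1).$$
This is arbitrarily small if we choose $\delta$ small and then $\alpha$ large.

Subtracting the stationarity conditions gives $\|e_B-e_B^*\|\le C\|\gamma_B\|$ when the cells agree, and $\|e_B-e_B^*\|\le C(\lambda+\|\gamma_B\|)$ always. So $\|e-e^*\|^2/N$ is arbitrarily small. By section 5.1, $\mathrm{df}=\operatorname{tr}(\Lambda^{-1}A_S^\top A_S)$ is within $C\varepsilon N$ of a sum of bounded terms, one for each pair, which equal $\operatorname{tr}(\Sigma_2X_B)$ when the cells agree.

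The law of large numbers now shows that, for large $\alpha$, w.h.p. $(\zeta^\top e-\sigma^2\mathrm{df})/N\ge b_0/3$. With (15), this proves part 2 with $b=b_0/4$. ∎

## 6. Conclusion

The unique solution phase described in [7] cannot be carried over to general Gaussian designs. A positive density of sufficiently collinear groups produces exponentially many low-lying local minima at every amplitude, however large the fixed ratio $\alpha$ is. For i.i.d. designs, the same method gives the exact phase boundary in three limits. Theorem 3 shows that a bounded susceptibility certifies neither uniqueness nor the validity of the approximate CV formula.

The constant $c$ in $e^{cN}$ is not estimated here and may be very small. At moderate $N$, only a few groups may be close to switching. This is a plausible explanation of the instability islands in [7], but we have not tested it on those data. We also make no claim about which of the minima an annealing algorithm reaches.

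Two gaps remain. For i.i.d. designs at intermediate $\lambda$, we do not prove multiplicity all the way up to the AT line. For correlated pairs, we do not treat the range $1-|\omega|<\kappa\le1-\omega^2$. In both cases minimisers can occupy the transition set, so the bias used here is no longer hidden.
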